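# The Price of Adding Gittins Indices in Multiarmed Bandits with Unequal Resource Requirements

Claude

*Autonomous unpublished manuscript*

When bandits with fixed resource requirements share a divisible resource, the weighted index heuristic of Glazebrook and Minty activates the affordable set whose Gittins indices have the largest sum. We ask how much is lost by adding indices. Our bandits have finite state spaces, nonnegative rewards, state-independent requirements, and no switching penalties. If they are irreducible with periods at most $d$, the worst-case ratio of optimal to heuristic reward, in the limit as the discount rate $\beta$ tends to one, is exactly the harmonic number $H_d$. For irreducible aperiodic bandits the loss stays bounded. If at most $k$ bandits can be active together, and the requirements and the total resource form a divisibility chain, the worst-case ratio over all $\beta$ is of order $\ln k$, with no irreducibility needed. It is $\ln k+\ln\ln k+O(1)$ when the chain has two levels. Without divisibility there is no bound in terms of $k$ alone: for each $\beta>1/2$, the largest fraction of the optimum that the weighted heuristic can guarantee, over all choices of a scale-free index, is exactly $1-\beta$.

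*Key words:* bandit problems; Gittins index; knapsack constraint; maximal inequality; worst-case analysis

*MSC2000 subject classification:* Primary: 90C40; secondary: 90B36, 42B25

## 1. Introduction.

Gittins [7] showed that a single indivisible resource is optimally allocated among competing stochastic projects, or *bandits*, by always choosing one of largest index. Glazebrook and Minty [10] extended the model to a divisible resource, of which different bandits may require different amounts. They developed a *return/consumption index* and proposed two heuristics. The *greedy index heuristic* (*GI*) admits bandits in index order. The *weighted index heuristic* (*WI*) multiplies each index by the corresponding consumption and solves the resulting knapsack problem. Their theory of performance concerns *GI*, whose loss they bound by an $O(1)$ quantity plus a term for unused resource that can be of order $(1-\beta)^{-1}$. Their numerical study strongly favours *WI*, which was never more than 1.5% suboptimal.

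The same construction appears, with further numerical support, as the *index-knapsack heuristic* of Jacko [16] and Graczová and Jacko [12]. We know of no worst-case analysis of it. The results of Glazebrook and Garbe [9] and Glazebrook and Wilkinson [11] for $\beta$ near one concern parallel machines, where all requirements are equal. Hodge and Glazebrook [15] study greedy heuristics in a many-bandit limit. Constant-factor approximations, such as those of Guha and Munagala [14], Farias and Madan [5], and Ma [17], concern other policies, built from linear programming relaxations of budgeted or finite-horizon problems.

What distinguishes *WI* is that it *adds* indices, whereas Gittins' theorem only compares them. An index is a reward rate over the horizon most favourable to one bandit. These horizons differ between bandits, so a set may promise more at every epoch than it delivers over time. We measure this effect by treating the index as a maximal function in the sense of Hardy and Littlewood. Throughout, we work in the setting used for the performance analysis and the experiments in [10], with constant consumption for each bandit and no switching penalties.

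Section 2 gives the model and the basic inequalities. In §3 we show that, for irreducible bandits with periods at most $d$, the worst-case ratio as $\beta\to1$ is exactly $H_d=1+1/2+\cdots+1/d$. In the aperiodic case *WI* is within $O(1)$ of optimality, with no term for unused resource. Section 4 drops irreducibility and obtains logarithmic guarantees of the correct order, valid at every discount rate, when the requirements are nested by divisibility. In §5 we show that arbitrarily small irregularities in the requirements destroy such guarantees, and that no other scale-free index restores them.

## 2. The weighted index heuristic and a maximal inequality.

The model is as follows.

(i) There are $N$ bandits. Bandit $n$ has finite state space $\Omega_n$ and state $X_n(t)$ at time $t=0,1,\ldots$.

(ii) When active in state $x$, bandit $n$ earns $r_n(x)\ge0$ and moves according to the Markov law $P_n$, independently of the others. When passive it earns nothing and does not move.

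(iii) An active bandit consumes $c_n\in(0,C]$. A set argument denotes a sum, so that $c(S)=\sum_{n\in S}c_n$. The active set must be *admissible*, meaning that $c(S)\le C$. We use $k\ge2$ for an upper bound on the number of bandits in an admissible set.

(iv) Rewards are discounted at rate $\beta\in(0,1)$. For a bounded process $Y$ we write
$$\langle Y\rangle:=\mathbf E\sum_{t\ge0}\beta^tY(t),$$
the expectation being under the policy in question. If $I_n(t)$ indicates that $n$ is active, then $n$ earns $R_n=\langle I_nr_n(X_n)\rangle$. The total reward of policy $u$ is $R^u$ and the optimum is $R^{\rm opt}$. The initial state is arbitrary and is suppressed.

The Gittins index is
$$G_n(x)=\sup_{\tau\ge1}\frac{\mathbf E\big[\sum_{t<\tau}\beta^tr_n(X_n(t))\mid x\big]}{\mathbf E\big[\sum_{t<\tau}\beta^t\mid x\big]},$$
where $\tau$ ranges over stopping times of the continuously activated bandit. The return/consumption index of [10] is here $G_n/c_n$. Hence *WI* activates an admissible set maximising $G(S)$. Ties are resolved by an arbitrary fixed ordering of the sets. We write
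$$G_n(t):=G_n(X_n(t)),\qquad \gamma_n(t):=\min_{s\le t}G_n(s).$$

For $\mu\ge0$, let
$$\phi_n(x,\mu):=\sup_{\tau\ge0}\mathbf E\Big[\sum_{t<\tau}\beta^t\{r_n(X_n(t))-\mu\}\,\Big|\,x\Big].$$
It is standard (see [8]) that
$$\phi_n(x,\mu)=\begin{cases}0,&G_n(x)\le\mu,\\ r_n(x)-\mu+\beta\sum_yP_n(x,y)\phi_n(y,\mu),&G_n(x)\ge\mu.\end{cases}\tag{1}$$
From the definitions, $\phi_n$ is nonnegative and nonincreasing in $\mu$, and
$$(1-\beta)\phi_n(x,\mu)\le\{G_n(x)-\mu\}^+.\tag{2}$$

A *charge* will mean a bounded, nonnegative, nonincreasing process adapted to the history of the system. Part (a) below is a weak-type maximal inequality with a correction for interruptions. Part (b) is the prevailing charge bound of Weber [21].

**Lemma 2.1 (Maximal Inequality).** *Under any policy:*

(a) *for any charge $\mu$,*
$$\langle \mu I_n\mathbf 1(G_n\ge\mu)\rangle\le R_n+(1-\beta)\langle(1-I_n)\phi_n(X_n,\mu)\rangle;$$

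(b) $R_n\le\langle I_n\gamma_n\rangle$.

**Proof.** Put $Y(t)=\phi_n(X_n(t),\mu(t))$, and let $\Delta(t)$ be the conditional expectation of $\beta Y(t+1)-Y(t)$ given the history and action at $t$. Then $\langle\Delta\rangle=-Y(0)\le0$. Because $\mu$ is nonincreasing,
$$Y(t+1)\ge\phi_n(X_n(t+1),\mu(t)).\tag{3}$$
By (1), $\Delta\ge\mu\mathbf 1(G_n\ge\mu)-r_n(X_n)$ when $n$ is active. When $n$ is passive, $\Delta\ge-(1-\beta)Y$. This proves (a).

For $\mu=\gamma_n$ we have $Y(0)=0$. Moreover, (3) is an equality, because both sides vanish whenever $\gamma_n$ falls. Hence $0=\langle\Delta\rangle\le\langle I_n\gamma_n\rangle-R_n$. □

The next lemma combines such inequalities for several bandits. Define
$$a_k:=\inf_{y>0}\Big(1+\frac ky\Big)\ln(1+y).$$
The choice $y=k\ln k$ shows that
$$a_k\le\ln k+\ln\ln k+1+o(1).\tag{4}$$
That adding weak-type estimates costs a logarithm goes back to Stein and Weiss [19]. The truncation used below is that of Embrechts and Puccetti [4]. For $k\ge3$, $a_k$ is the constant found by Vovk and Wang [20] for merging $p$-values by their harmonic mean.

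**Lemma 2.2.** *Let $Z\ge0$ be a bounded process, and let $A(t)$ be a random set of at most $k$ bandits with total index at least $Z(t)$. If*
$$\big\langle\theta Z\cdot\#\{n\in A:G_n\ge\theta Z\}\big\rangle\le K\quad\text{for all }\theta>0,$$
*then $\langle Z\rangle\le a_kK$.*

**Proof.** Fix $y>0$ and put $\theta_0=(k+y)^{-1}$. When $Z>0$,
$$\int_{\theta_0}^{(1+y)\theta_0}\#\{n\in A:G_n\ge\theta Z\}\,d\theta=\sum_{n\in A}\min\{(G_n/Z-\theta_0)^+,\,y\theta_0\}\ge y\theta_0.$$
Indeed, either some summand equals $y\theta_0$, or the sum is at least $1-k\theta_0=y\theta_0$. Multiplying by $Z$ and applying $\langle\cdot\rangle$ gives $y\theta_0\langle Z\rangle\le K\ln(1+y)$. □

## 3. On the closeness to optimality of *WI* for irreducible bandits.

In this section every $P_n$ is irreducible, with stationary distribution $\pi_n$ and mean reward $\rho_n$. Let $v_n$ solve the Poisson equation $v_n=r_n-\rho_n+P_nv_n$, and put
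$$D_n:=\max v_n-\min v_n,\qquad D:=\sum_nD_n,\qquad \rho^*:=\max_{S\text{ admissible}}\rho(S).$$
None of these quantities depends on $\beta$.

Under any policy, $I_n(t)\{r_n(X_n(t))-\rho_n\}$ is the conditional expectation of $v_n(X_n(t))-v_n(X_n(t+1))$. Summation by parts gives
$$|R_n-\rho_n\langle I_n\rangle|\le D_n,\qquad\text{and hence}\qquad R^{\rm opt}\le\rho^*(1-\beta)^{-1}+D.\tag{5}$$
Applying (5) to permanent activation, and to activation up to a stopping time, we obtain
$$G_n(x)\ge\rho_n-(1-\beta)D_n,\qquad \phi_n(x,\mu)\le D_n+(\rho_n-\mu)^+(1-\beta)^{-1}.\tag{6}$$
In particular, the set $S$ chosen by *WI* in any state satisfies
$$G(S)\ge\rho^*-(1-\beta)D.\tag{7}$$
Finally, Lemma 2.1(a), applied to permanent activation from the distribution $\pi_n$, gives
$$\mu\,\pi_n\{x:G_n(x)\ge\mu\}\le\rho_n,\qquad\mu\ge0.\tag{8}$$

**Lemma 3.1.** *Under WI, the active set is constant on each recurrent class of the system state.*

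**Proof.** Let $p(\mathbf x)$ be the total index of the bandits that *WI* leaves passive in system state $\mathbf x$. By construction, *WI* minimises this total. Suppose that it chooses $S$ in $\mathbf x$, the system moves to $\mathbf x'$, and it then chooses $S'$. The bandits outside $S$ have not moved, so choosing $S$ again would leave total index $p(\mathbf x)$ passive. Thus $p(\mathbf x')\le p(\mathbf x)$, and equality implies that $S'$ equals or precedes $S$ in the tie-breaking order.

The pair consisting of $p$ and the rank of the active set is therefore lexicographically nonincreasing along transitions. It must be constant on a recurrent class. □

As in [10], $O(1)$ in the next result denotes a quantity that, for a given problem, remains bounded as $\beta\to1$.

**Theorem 3.1 (Exact Long-Run Ratio).** *If the bandits are irreducible with periods at most $d$, then*
$$R^{\rm opt}\le H_dR^{WI}+O(1).$$
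*In particular, $R^{\rm opt}-R^{WI}=O(1)$ if they are irreducible and aperiodic. The factor $H_d$ cannot be reduced, even for bandits with at most $d$ states.*

**Proof.** Fix $\beta$, and start the system in a recurrent class of *WI*, with active set $S$. Let $n\in S$ have period $d_n$, and let $g_n(t)$ be the smallest index in the cyclic class that it occupies at time $t$.

For all large $t$, every state of that cyclic class has positive probability. By independence, the system can then be in a state in which every $n\in S$ has index $g_n(t)$. By (7),
$$\sum_{n\in S}g_n(t)\ge\rho^*-(1-\beta)D.$$

Each cyclic class has stationary probability $1/d_n$. By (8), the $j$th largest of the $d_n$ values of $g_n$ in one period is at most $\rho_nd_n/j$. The time average of $g_n$ is therefore at most $\rho_nH_{d_n}$, and so
$$H_d\,\rho(S)\ge\rho^*-(1-\beta)D.$$
The average reward on the recurrent class is $\rho(S)$. Hence the average reward of *WI* from any initial state is at least $\{\rho^*-(1-\beta)D\}/H_d$.

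For a fixed stationary policy, the discounted reward differs from $(1-\beta)^{-1}$ times the average reward by an amount bounded in $\beta$ (Puterman [18, §8.2]). Although *WI* depends on $\beta$, it is always one of finitely many stationary policies. The inequality now follows from (5).

For sharpness, let $C=d\ge2$. Take $d$ bandits of consumption one, each following the cycle $d\to d-1\to\cdots\to1\to d$ and earning 1 in state 1 only. Start them in distinct states. Add a single-state bandit of consumption $d$ and reward $y<H_d$.

State $j$ has index at least $\beta^d/j$. Once $\beta^dH_d>y$, *WI* activates the $d$ cyclic bandits forever and earns 1 per epoch, although $y$ per epoch is available. □

**Remark.** The problems in the numerical study of [10] have positive transition matrices, so the case $d=1$ applies to all of them. Their relative loss under *WI* is thus $O(1-\beta)$.

The $O(1)$ term includes the loss incurred before the active set settles, and this can be very large. We next give a bound with an explicit additive term. We also consider the policy *MI* that maximises $\gamma(S)$, that is, *WI* with each index replaced by its running minimum.

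**Theorem 3.2 (Explicit Bounds).** *For irreducible bandits and every $\beta\in(0,1)$,*
$$R^{\rm opt}\le a_kR^{WI}+(a_k+2)D\qquad\text{and}\qquad R^{\rm opt}\le R^{MI}+4D.$$

**Proof.** For every constant $\mu\ge0$,
$$\langle\mu I_n\mathbf 1(G_n\ge\mu)\rangle\le R_n+D_n.$$
This follows from Lemma 2.1(a) and (6) if $\mu\ge\rho_n$, and from (5) otherwise. By (7), Lemma 2.2 applies to the active set of *WI* with $Z=\{\rho^*-(1-\beta)D\}^+$ and $K=R^{WI}+D$. Together with (5), it gives the first bound.

By (6), $\phi_n(X_n,\gamma_n)\le2D_n$, so Lemma 2.1(a) gives $\langle I_n\gamma_n\rangle\le R_n+2D_n$. The set chosen by *MI* has $\gamma(S)\ge\rho^*-(1-\beta)D$. Thus $R^{MI}\ge\rho^*(1-\beta)^{-1}-3D$, and (5) completes the proof. □

The factor $a_k$ is nearly best possible, even for aperiodic bandits. Define
$$z_1=1,\qquad z_{j+1}=\frac{z_j}{1-e^{-z_j}}.$$

**Proposition 3.1 (Lower Bound).** *Let $k\ge2$, $0<z<z_k$ and $K\ge0$. There is a problem with $k$ bandits of consumption one, one bandit of consumption $C=k$, and all transition probabilities positive, for which, at some $\beta<1$,*
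$$R^{\rm opt}>zR^{WI}+KD.$$
*Further, $z_k\ge\ln k+\ln\ln k-o(1)$.*

**Proof.** Call a nonnegative array $\{f_n(s)\}$ with $L$ columns and no zero row a *cover* if
$$\sum_n\ \max_{s\le s'\le L}\frac{f_n(s)+\cdots+f_n(s')}{s'-s+1}\ge1,\qquad1\le s\le L.$$
Its *cost* is the sum of its entries divided by $L$. The array with the single entry 1 is a cover of cost 1.

Given a cover of cost $\kappa$, put $m=e^{-1/\kappa}$ and place $q$ copies side by side. Multiply the $i$th copy from the right by $(1-mq/i)^+$. Append a row whose only nonzero entry is $mqL$, in the last column. From any column of the $i$th copy, the average of the new row up to the last column is at least $mq/i$. The new array is therefore a cover. As $q\to\infty$, its cost tends to
$$m+\kappa\int_m^1(1-m/s)\,ds=\kappa(1-e^{-1/\kappa}).$$
By induction, there are covers with $k$ rows and cost arbitrarily close to $1/z_k$.

Choose one with cost $\kappa<1/z$, and choose $y\in(z\kappa,1)$. Make each row a bandit of consumption one that cycles through the columns, starting in the first and earning the row's entries. Add a single-state bandit of consumption $k$ and reward $y$.

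While the $k$ cyclic bandits move together, their indices are positive and sum to at least $\beta^L$, where $L$ is now the number of columns of the chosen cover. For $\beta$ near one, they form the unique choice of *WI* at every epoch. Thus $(1-\beta)R^{WI}\to\kappa$, whereas $(1-\beta)R^{\rm opt}\ge y$. The required inequality holds for some $\beta<1$.

Fix this $\beta$, and mix each transition matrix with the uniform one, giving the latter weight $\epsilon$. The indices and $D$ are continuous at $\epsilon=0$. For small $\epsilon$, *WI* makes the same choice at each of the finitely many states on the original trajectory. It follows that trajectory up to any fixed time with probability tending to one. Hence $R^{WI}$ converges to its original value, and the strict inequality persists.

Finally, $h(s)=(e^s-1)/s$ is increasing and at least one, and $z_{j+1}-z_j=1/h(z_j)$. Therefore $\int_0^{z_k}h\ge k$. Because $\int_0^zh\sim e^z/z$, we obtain $z_k-\ln z_k\ge\ln k-o(1)$, from which the last assertion follows. □

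## 4. Guarantees at every discount rate for nested resource requirements.

We now drop irreducibility and seek bounds with no additive term. Call the requirements *nested* if, of any two of the numbers $c_1,\ldots,c_N,C$, the larger is an integer multiple of the smaller. Call them *two-level* if, in addition, these numbers take at most two values. Divisibility is known to be helpful in bin packing (Coffman et al. [3]) and in the index scheduling of multiserver jobs (Grosof et al. [13]).

**Theorem 4.1 (Uniform Guarantees).** *For every $N$, $\beta$ and initial state:*

(a) *if the requirements are nested, then $R^{\rm opt}\le(2a_k+8)R^{WI}$;*

(b) *if they are two-level, then $R^{\rm opt}\le(a_k+4)R^{WI}$;*

(c) *if they are nested and every $c_n<C$, then $R^{\rm opt}\le6R^{WI}$.*

*Consequently, as $k\to\infty$, the supremum of $R^{\rm opt}/R^{WI}$ is $\Theta(\ln k)$ over nested problems and $\ln k+\ln\ln k+O(1)$ over two-level problems.*

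The main task is to control the interruption term in Lemma 2.1(a). We first bound the optimum along the trajectory of another policy, by a charging argument of the kind used for greedy algorithms by Fisher et al. [6] and for myopic policies by Chan and Farias [2]. Let $\Gamma(t)$ be the maximum of $\gamma(S)$ over admissible sets at time $t$.

**Lemma 4.1.** *For arbitrary requirements, and under any admissible policy $u$,*
$$R^{\rm opt}\le\Big\langle\Gamma+\sum_nI_n\gamma_n\Big\rangle.$$

**Proof.** Generate in advance the sequence of states that each bandit visits under successive activations. Run $u$ and an optimal policy on these same sequences. The $j$th activation of bandit $n$ then carries the same value of $\gamma_n$ under both policies, and these values are nonincreasing in $j$. By Lemma 2.1(b), it suffices to bound their discounted sum over the activations of the optimal policy.

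Consider an activation made by the optimal policy at time $t$. If $u$ made it earlier, its discounted value is at most the corresponding term for $u$. Each such term is used at most once. Otherwise its value is at most $\gamma_n(t)$ under $u$. Activations of this second kind at time $t$ involve an admissible set, so their values total at most $\Gamma(t)$. □

Now suppose that the requirements are nested and that *WI* is used. Write $R=R^{WI}$. Call a bandit *whole* if $c_n=C$, and *partial* otherwise. If all bandits are whole, *WI* is optimal by Gittins' theorem. Otherwise let $\bar c\le C/2$ be the largest partial consumption.

We use the following *exact fit property*. For $s\in\{\bar c,C\}$, if the members of a set each consume at most $s$ and together consume at least $s$, then some subset consumes exactly $s$. To find it, add members in nonincreasing order of consumption. The running total and $s$ are both multiples of the next consumption, so the total cannot jump over $s$.

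Let $B(t)$ be the set that *WI* would choose if only partial bandits were allowed. Let $\chi(t)=1$ if no whole bandit is active, in which case the active set is $B(t)$, and let $\chi(t)=0$ otherwise. Define
$$\lambda(t):=\bar c^{\,-1}\max\{G(T):T\text{ is a set of partial bandits outside }B(t),\ c(T)\le\bar c\}.$$
Suppressing $t$, put
$$B^+:=\{n\in B:G_n\ge\lambda c_n\},\qquad \sigma:=C-c(B^+),$$
$$e:=\sum_{n\notin B,\ n\text{ partial}}(G_n-\lambda c_n)^+,\qquad f:=e+\lambda\sigma.$$
Thus $\lambda$ is a price for additional resource, and $f$ measures how far $B$ is from filling the resource exactly with the bandits worth that price.

**Lemma 4.2.** *The process $\lambda$ is nonincreasing, and $0\le f\le\lambda\bar c$. For two-level requirements, $f=0$.*

**Proof.** Let $T$ attain $\lambda(t+1)$, and put $U=B(t+1)\cup T$, so that $c(U)\le C+\bar c$. If $U\setminus B(t)$ consumes less than $\bar c$, call it $T'$. Otherwise let $T'$ be a subset of it consuming exactly $\bar c$. In both cases $U\setminus T'$ is admissible, and the members of $T'$ did not move at time $t$. With indices evaluated at time $t+1$,
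$$G(B(t+1))+\lambda(t+1)\bar c=G(U\setminus T')+G(T')\le G(B(t+1))+\lambda(t)\bar c.$$
This proves monotonicity.

Now fix $t$. If $\lambda=0$, then $f=0$, so suppose that $\lambda>0$. Let $E$ be the set of partial bandits outside $B$ with $G_n>\lambda c_n$. The exact fit property and the definition of $\lambda$ give $c(E)<\bar c$, and hence $G(E)\le\lambda\bar c$.

Fill the resource unused by $B$ with dummy bandits of index zero and consumption $\min_nc_n$. Let $M$ consist of these dummies and the members of $B\setminus B^+$. Then $c(M)=\sigma$, and every member of $M$ has $G_n<\lambda c_n$. We must have $\sigma<\bar c$. Otherwise a subset of $M$ consuming exactly $\bar c$ could be profitably exchanged for the set attaining $\lambda$.

In the two-level case, the inequalities $c(E)<\bar c$ and $\sigma<\bar c$ force $E=\varnothing$ and $\sigma=0$, so $f=0$. In general,
$$f=G(E)+\lambda\{\sigma-c(E)\},$$
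which is at most $\lambda\bar c$ if $E$ is empty or $c(E)\ge\sigma$.

It remains to treat $0<c(E)<\sigma$. Examine the members of $M$ in nonincreasing order of consumption, discarding each if what remains still consumes at least $c(E)$. Let $M'$ be the set retained and $m$ its last member. Let $s$ be the total consumption of the members examined after $m$. Because $m$ was retained,
$$c(M')+s-c_m<c(E).$$
Also, $\sigma-s$ is a multiple of $c_m$ smaller than $\bar c$, so $\sigma-s\le\bar c-c_m$. Combining these gives $c(M')-c(E)<\bar c-\sigma$.

Since $E$ could replace $M'$, the optimality of $B$ implies $G(E)\le G(M')\le\lambda c(M')$. Hence $f\le\lambda\bar c$. □

Let $Z(t)$ be the largest $\gamma_n(t)$ among whole bandits, or zero if there are none. This process is a charge.

**Lemma 4.3.** *When $\chi=1$, we have $G(B)\ge Z$. When $\chi=0$, the active bandit $n$ satisfies $\gamma_n=Z\ge G(B)$. Together, the whole bandits earn at least $\langle(1-\chi)Z\rangle$.*

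**Proof.** The first assertion follows from the definition of *WI*. Consider a spell of consecutive activations of a whole bandit $n$, and suppose that $G_n=\gamma_n$ at its start, as is true for the first spell. No other bandit moves during the spell. At any time within it, $\gamma_n$ is an index value at which $\{n\}$ was chosen during the spell. It is therefore at least the total index of any other admissible set, which gives the second assertion.

The spell can end only when $G_n$ falls below all its values in the spell, since otherwise $\{n\}$ would be chosen again. By induction, $G_n=\gamma_n$ whenever $n$ is passive and at the start of every spell. The interruption term in Lemma 2.1(a) thus vanishes for $\mu=\gamma_n$, giving the last assertion. □

We can now bound the cost of interruptions by the heuristic's own reward.

**Proposition 4.1.** *Let $F=\langle f\rangle$. Then $F\le R$, and for any charges $\mu_n$ assigned to the partial bandits,*
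$$\Big\langle\chi\sum_{n\in B}\mu_n\mathbf 1(G_n\ge\mu_n)\Big\rangle\le R+F.\tag{9}$$

**Proof.** Suppose first that $\mu_n\ge\lambda c_n$ for all partial $n$. By (2), the interruption cost of a passive partial bandit at any epoch is at most $(G_n-\lambda c_n)^+$. These bounds sum to $e$ when $\chi=1$. When $\chi=0$, they sum to
$$e+G(B^+)-\lambda(C-\sigma)\le Z-(\lambda C-f).$$
Sum Lemma 2.1(a) over the partial bandits, and use Lemma 4.3 to bound $\langle(1-\chi)Z\rangle$ by the reward of the whole bandits. This gives
$$\Big\langle\chi\sum_{n\in B}\mu_n\mathbf 1(G_n\ge\mu_n)\Big\rangle+\langle(1-\chi)(\lambda C-f)\rangle\le R+\langle\chi e\rangle.\tag{10}$$

By Lemma 4.2, $\mu_n=\lambda c_n$ is a charge. For this choice the first term in (10) is $\langle\chi\lambda(C-\sigma)\rangle$, so $\langle\lambda C-f\rangle\le R$. Because $f\le\lambda\bar c\le\lambda C/2$, it follows that $F\le R$.

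For general charges, apply (10) to $\max(\mu_n,\lambda c_n)$ and drop its second term, which is nonnegative. The contribution of $B^+$ to (9) is then at most $R+\langle\chi e\rangle$. A member of $B\setminus B^+$ contributes at most $G_n<\lambda c_n$ at any epoch, so these members add at most $\langle\chi\lambda\sigma\rangle$. This proves (9). □

**Proof of Theorem 4.1.** Take $\mu_n=\theta Z$ in (9). Lemma 2.2, applied to the process $\chi Z$ and the sets $B(t)$, gives
$$\langle\chi Z\rangle\le a_k(R+F).$$
Next take $\mu_n=\max(\gamma_n,\lambda c_n)$, and put $J=\sum_{n\in B^+}\mu_n$. By (9), $\langle\chi J\rangle\le R+F$. Every admissible set $S$ of partial bandits, including $B$, satisfies
$$\gamma(S)\le\lambda C+\sum_{n\text{ partial}}(\gamma_n-\lambda c_n)^+\le J+f.$$

The process $\Gamma+\sum_nI_n\gamma_n$ is therefore at most $Z+2(J+f)$ when $\chi=1$. By Lemma 4.3, it equals $2Z$ when $\chi=0$. Lemma 4.1 now gives
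$$R^{\rm opt}\le\Big\langle\Gamma+\sum_nI_n\gamma_n\Big\rangle\le2R+a_k(R+F)+2(R+2F)=(a_k+4)(R+F).\tag{11}$$
Part (a) follows from $F\le R$, and part (b) from $F=0$. In (c) we have $Z=0$, leaving only the term $2(R+2F)\le6R$. The assertions about suprema follow from (4) and Proposition 3.1, whose examples are two-level. □

**Corollary 4.1 (Rounding).** *For arbitrary requirements, round each $c_n$ up to the nearest number of the form $C2^{-j}$, with $j$ a nonnegative integer, and run WI with the rounded requirements. The resulting policy is admissible and earns at least $R^{\rm opt}/(4a_k+16)$.*

**Proof.** An originally admissible set has rounded consumption below $2C$. By the exact fit property, it splits into two sets admissible after rounding. Thus rounding reduces $\Gamma$ by a factor of at most two. Combine Lemma 4.1 for the original problem with the second inequality of (11) for the rounded one. □

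## 5. Irregular resource requirements and other indices.

Rounding wastes resource, and one might hope to avoid it, perhaps by adding some other index. Fix $\beta$. Call an index $\nu\ge0$ *scale-free* if it has the following properties:

- It depends only on the data and state of the bandit concerned.
- It vanishes exactly at states from which no reward can be earned.
- Multiplying the bandit's rewards by $s>0$ and its consumption by $s'>0$ multiplies $\nu$ by $s/s'$.

The return/consumption index is scale-free. The *weighted heuristic* of $\nu$ maximises the sum of the weights $c_n\nu_n$ over admissible sets. These weights do not depend on the consumptions. The heuristic's *guarantee* on a class of problems is the infimum of the fraction of $R^{\rm opt}$ that it earns.

**Theorem 5.1 (The Best Guarantee of Any Scale-Free Index).**

(a) *Let $k\ge2$, $\epsilon>0$ and $\beta>1-1/(2k-2)$. The weighted heuristic of every scale-free index has guarantee at most $1-\beta$, even on deterministic problems with $C=k$ and all consumptions within $\epsilon$ of one.*

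(b) *Let $V_n(x)$ be the expected discounted reward from activating bandit $n$ forever from state $x$. The weighted heuristic of the scale-free index $V_n/c_n$ earns at least $(1-\beta)R^{\rm opt}$ on every problem. So does WI on every deterministic problem.*

*In particular, for $\beta>1/2$ the best guarantee of a scale-free index over all problems is exactly $1-\beta$.*

**Proof.** (a) Put $m=k-1$, and assume without loss that $\epsilon<1/(k+1)$. Choose $q>1/\beta$ with $(2m-1)(q-1)<1$. We show that the guarantee is at most $1-1/q$; letting $q\downarrow1/\beta$ then suffices.

Consider the bandit that moves along $L\to L-1\to\cdots\to0\to\dagger$, where $\dagger$ is absorbing, and earns 1 in state 0 only. Let $w_j>0$ be its weight in state $j$. All bandits below are copies of this one, with rescaled rewards.

Suppose first that, for every $L$, we have $w_{j-1}>qw_j$ for all $1\le j\le L$. Take all consumptions equal to one. Start one copy with reward 1 in state $L$, and $kT$ copies with reward $q^{-L}$ in state 0. Since $w_L<q^{-L}w_0$, the heuristic spends its first $T$ epochs on the latter copies. It earns at most $kq^{-L}/(1-\beta)+\beta^T$, whereas $R^{\rm opt}\ge\beta^L$. Letting $T\to\infty$ and then $L\to\infty$ shows that the guarantee is zero.

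Otherwise, fix $L$ and $j\ge1$ with $w_{j-1}\le qw_j$. Choose $b$ with
$$m(q-1)<b<1-(m-1)(q-1),$$
and then $\alpha>1$ so close to one that
$$\alpha\max\{mq,\ (m-1)q+2b\}<m+b.\tag{12}$$
Let $\alpha>\alpha_1>\cdots>\alpha_T>1$ and $\epsilon_i=\epsilon k^{-i}$. For $1\le i\le T$, *group $i$* consists of

- $m$ *projects* in state $j$, each with weight $\alpha_i$ and consumption $1+\epsilon_i$;
- one *filler* in state 0, with weight $\alpha_ib$ and consumption $1-m\epsilon_i$.

There are also $mT$ *reserves* in state 0, each with weight 1 and consumption $1+\epsilon_T$. Every group is admissible. An admissible set has at most $m+1$ members, of which at most $m$ are not fillers.

We claim that the heuristic activates groups $1,\ldots,T$ in turn. Suppose that it has activated the first $i-1$. Their fillers now have weight zero, and every bandit has weight at most $\alpha q$.

A set with no unspent filler has weight at most $\alpha mq$. A set with at most $m-1$ nonfillers has weight at most $\alpha\{(m-1)q+2b\}$. By (12), both are inferior to group $i$. Any remaining admissible set consists of $m$ nonfillers and a filler from a group $i'\ge i$. It cannot contain a project from a group $i''<i$, because $\epsilon_{i''}>m\epsilon_{i'}$. Its weight is therefore at most $\alpha_i(m+b)$, with equality only for group $i$. This proves the claim.

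During these $T$ epochs only fillers earn rewards, and each earns at most $\alpha b/w_0$. Later rewards per epoch are bounded independently of $T$. An alternative policy activates the same fillers, each with $m$ unused reserves, and earns at least $(m+b)/w_0$ in each of the first $T$ epochs. Letting $T\to\infty$ bounds the guarantee by $\alpha b/(m+b)$. Now let $\alpha\downarrow1$ and then $b\downarrow m(q-1)$ to obtain $1-1/q$.

(b) Let $\Phi(\mathbf x)$ be the maximum of $V(S)$ over admissible sets in system state $\mathbf x$. Because $V_n=r_n+\beta P_nV_n$, activation of a maximising set $S$ gives
$$\Phi(\mathbf x)\le r(S)+\beta\,\mathbf E\,\Phi(\mathbf x'),$$
where $\mathbf x'$ is the next state. Iterating, as in the usual policy improvement argument (see Bertsekas [1]), shows that the heuristic earns at least the initial value of $\Phi$. On the other hand, $\gamma_n(t)\le G_n(0)\le V_n(X_n(0))$, so Lemma 2.1(b) bounds $(1-\beta)R^{\rm opt}$ by that same value.

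For a deterministic transition $x\to x'$, any ratio in the definition of $G_n(x)$ is at most
$$\frac{r_n(x)+\beta sG_n(x')}{1+\beta s}\quad\text{for some }0\le s\le(1-\beta)^{-1}.$$
Thus $G_n(x)\le r_n(x)+\beta G_n(x')$, and the same argument applies with $G$ in place of $V$. □

**Remark.** In the second construction, the heuristic abandons $m$ projects at every epoch in order to make room for one filler of little value. When $\epsilon=0$, Theorem 4.1(c) gives *WI* a constant guarantee. An arbitrarily small perturbation of the requirements therefore changes the worst case completely, and for fixed $k$ and $\beta$ near one the rounded policy of Corollary 4.1 has a much better guarantee than *WI* itself.

We have not determined the bounded term in the two-level ratio, nor the leading constant for general nested requirements, which lies between 1 and 2. For stochastic bandits with irregular requirements and fixed $\beta>1/2$, we have shown only that the guarantee of *WI* is at most $1-\beta$. Our positive guarantees do not cover the state-dependent consumption or the switching penalties permitted by the general model of [10].
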